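# A Five-Step Proof of the Unified Convergence Bound for Accelerated SGD, and the Two Hypotheses It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Song and Yang state the rate $\sqrt{T+8kB}/(T+2ku_a-2lu_b)$ for stochastic gradient descent with an added acceleration term. Under the usual definition of smoothness, their theorem is false as stated, so it has no proof at full strength. Their argument uses two unstated hypotheses, and we show by convex counterexamples that neither can be dropped. With these hypotheses restored, one of them in a weaker form, we obtain the same bound with the same step size and constants. The proof writes the update as one symmetric matrix applied to the stochastic gradient. A single five-step chain then replaces the two case lemmas and their recombination.

## 1 Introduction

**SGD with an acceleration term.** Stochastic gradient descent (SGD) moves from $x_t$ to $x_t-\alpha h_t$, where $h_t$ is a sampled gradient of the objective $f$. Deng, Song and Yang [DSY24] study the more general update

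$$x_{t+1}=x_t-\alpha g_t,\qquad g_t=h_t+\frac{2|\langle h_t,v_t\rangle|}{\|v_t\|^2}\,v_t, \tag{1}$$

where the algorithm supplies the vector $v_t$.

**The unified bound.** Their main result [DSY24, Theorems 4.9 and B.9] asserts that, for a prescribed step size,

$$\min_t \mathbb E\|\nabla f(x_t)\|^2\le \frac{\sqrt{T+8kB}}{T+2ku_a-2lu_b}\sqrt{2(f(x_0)-f(x^*))L\sigma^2}. \tag{$\star$}$$

Here $k$ and $l$ count the steps at which $v_t$ agrees and disagrees with $h_t$. The constants $u_a,u_b,B$ control the angles between $v_t$ and the gradients. The argument treats agreement and disagreement in separate lemmas and takes 36 displayed steps in all. We ask:

> *What is the shortest route to $(\star)$, and which hypotheses does it require?*

**One matrix in place of two cases.** The direction in (1) is $M_th_t$, where $M_t=I+2s_tP_t$ for a sign $s_t$ and a projection $P_t$. The denominator of $(\star)$ comes from the quadratic form of $M_t$, and the numerator from that of $M_t^2$. The classical SGD calculation therefore has to be done only once.

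**The statement needs a correction.** There is a convex problem in the plane that meets the assumptions of [DSY24], on which $(\star)$ reads $1\le 3/(2\sqrt T)$. Two hypotheses are missing.

- The matrix $M_t$ must not be adversely correlated with the gradient noise. We write this as $\beta\le0$ (Definition 4.3).
- If $l>0$, the weight $1-2u_b$ must be nonnegative.

The original proof uses both without stating them. We prove $(\star)$ under these two hypotheses (Theorem 4.6), and show that it fails when either is removed (Propositions 4.4 and 4.5).

## 2 Related Work

We discuss the origin of the proof technique first, and then the precedents for the counterexamples.

**Non-convex and biased SGD.** Summing the smoothness inequality along the trajectory is the method of Ghadimi and Lan [GL13]. The case $v_t=0$ of $(\star)$, including its step size, is [RHS+16, Theorem 1]. Analyzing a biased direction through its inner product with the gradient and its second moment is also standard [PT73, BCN18]. The closest general result is [DMSR23, Theorem 3]. It assumes $\langle\nabla f,\mathbb E g\rangle\ge b\|\nabla f\|^2-c$ and has an error term $c/b$, the counterpart of our $\beta/D$. Its constants are the same at every step, so it does not directly give the dependence on $k$ and $l$.

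We claim no novelty for this technique, nor for recognizing $I-2P_t$ as a Householder reflection [Hou58]. Our contribution is the shortened derivation and the correction. We know of no proof of $(\star)$ other than the argument in [DSY24], and of no earlier correction.

**Non-convergence of modified gradient methods.** Transforming an unbiased gradient can destroy convergence. This is known for Adam [RKK18] and signSGD [KRSJ19], and an example for Cautious Adam appears in [CY26, Appendix A]. Our first counterexample traps the iterates on a line that misses the minimizers, a device also used in [KRSJ19].

## 3 Problem Definition

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. All norms are Euclidean.

**Assumption 3.1.** The function $f$ has a minimizer $x^*$. There are $L,\sigma>0$ such that, for all $x,y,i$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad \|\nabla f_i(x)\|\le\sigma.$$

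Starting from a fixed $x_0$, we run (1) for $t=0,\dots,T-1$. Here $h_t=\nabla f_{i_t}(x_t)$ for a fresh uniform index $i_t$, and $g_t=h_t$ if $v_t=0$. We write

$$a_t=\nabla f(x_t),\qquad G_t=\mathbb E\|a_t\|^2,\qquad \Delta=f(x_0)-f(x^*).$$

We assume $\Delta>0$, since otherwise $x_0$ is already stationary. Sums and minima over $t$ range over $0,\dots,T-1$.

These conventions follow [RHS+16] and repair two apparent misprints in [DSY24]: a squared norm in the definition of smoothness, and a shift in the range of the minimum. Appendix A.2 examines both as printed.

## 4 A Matrix View of the Unified Framework

Section 4.1 expresses the quantities of [DSY24] through projections. Section 4.2 identifies the missing hypotheses, and Section 4.3 states the corrected theorem.

### 4.1 Definitions

**Definition 4.1 (Update matrix).** Let $P_t$ be the orthogonal projection onto the span of $v_t$. Put $s_t=0$ if $v_t=0$, $s_t=1$ if $\langle v_t,h_t\rangle>0$, and $s_t=-1$ otherwise. Let $k$ and $l$ count the steps with $s_t=1$ and $s_t=-1$, respectively, and set

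$$M_t=I+2s_tP_t.$$

In [DSY24], the counts $k,l$ stand outside all expectations, $k$ enters the step size, and the case of each step is fixed before expectations are taken. We accordingly take the signs $s_t$ to be non-random, while $v_t$ and $h_t$ may be random. Corollary 4.7 treats random signs.

For $v_t\neq0$ we have $\|P_ty\|^2=\langle y,v_t\rangle^2/\|v_t\|^2$. Definitions 4.5 and 4.6 of [DSY24] thus take the following form.

**Assumption 4.2.** There are $u_a,u_b,B\ge0$ such that, at each step with $s_t\ne0$,

$$u_a\,\mathbb E\|a_t\|^2\le\mathbb E\|P_ta_t\|^2\le u_b\,\mathbb E\|a_t\|^2,\qquad \mathbb E\|P_th_t\|^2\le B\,\mathbb E\|h_t\|^2.$$

We use the step size of [DSY24] and two abbreviations:

$$S=T+8kB,\qquad D=T+2ku_a-2lu_b,\qquad \alpha=\sqrt{\frac{2\Delta}{L\sigma^2S}}. \tag{2}$$

The right side of $(\star)$ is then $\sqrt{2\Delta L\sigma^2S}/D$. We assume $D>0$, since otherwise it is negative or undefined.

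**Definition 4.3 (Correlation term).** Let $\beta=\sum_t\mathbb E\langle a_t,M_t(a_t-h_t)\rangle$.

We have $\beta=0$ whenever $\mathbb E[h_t\mid x_t,M_t]=a_t$ for all $t$. In particular, this holds for exact gradients.

### 4.2 Two Missing Hypotheses

In the proofs of [DSY24, Lemmas B.7 and B.8], the sixth step of the expectation calculation replaces $\mathbb E\langle a_t,P_th_t\rangle$ by $\mathbb E\langle a_t,P_ta_t\rangle$. This amounts to assuming that every summand of $\beta$ vanishes. Unbiasedness of $h_t$ does not imply that.

**Proposition 4.4.** *There is a convex instance satisfying Assumptions 3.1 and 4.2, with $k=T$, $l=0$ and $u_a=u_b=1/2$, in which $G_t=1$ for all $0\le t\le T$. The right side of $(\star)$ equals $3/(2\sqrt T)$, so $(\star)$ fails for every $T\ge3$.*

The second step in the proof of [DSY24, Theorem B.9] multiplies the inequality $\min_jG_j\le G_t$ by $1-2u_b$. This requires $u_b\le1/2$, and that threshold cannot be raised.

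**Proposition 4.5.** *For every $u_b\in(1/2,3/4]$ there is a convex problem with exact gradients, hence with $\beta=0$, that has the following property. For every sufficiently large even $T$, some run satisfying Assumptions 3.1 and 4.2, with $D\ge3T/4$, violates $(\star)$.*

Both propositions are proved in Appendix C.

### 4.3 Main Results

**Theorem 4.6 (Informal version of Theorem B.1).** *Let Assumptions 3.1 and 4.2 hold, with $\alpha$ as in (2). If $u_b\le1/2$ or $l=0$, then*

$$\min_t\mathbb E\|\nabla f(x_t)\|^2\le\frac{\sqrt{T+8kB}}{T+2ku_a-2lu_b}\sqrt{2\Delta L\sigma^2}+\frac{\beta}{D}.$$

*In particular, $(\star)$ holds if also $\beta\le0$.*

The proof is in Appendix B.1. It needs only one inequality on the total $\beta$, where the original argument needs an equality at each step. It also allows $v_t=0$, where the original argument uses $k+l=T$. The coefficient of $\beta/D$ cannot be reduced, because $\beta/D=1$ in Proposition 4.4.

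**Corollary 4.7 (Informal version of Corollary B.2).** *The theorem extends to random signs, with $k,l$ the expected counts and with the moments at step $t$ conditioned on $s_t$.*

## 5 Applications

We revisit the two algorithms proposed in [DSY24].

### 5.1 Reject Accelerating

This method sets $v_t$ to zero at each disagreeing step. The resulting run has $l=0$, so Theorem 4.6 applies with no restriction on $u_b$. It gives the rate $\sqrt{T+8kB}/(T+2ku_a)$ when $\beta\le0$, with all parameters referring to the modified run.

The condition on $\beta$ cannot be omitted here either. No step is rejected in Proposition 4.4, so that example also violates the bound of [DSY24, Theorem 5.2].

### 5.2 Random Vector Accelerating

This method draws a fresh $\xi_t\sim\mathcal N(0,I_d)$. It takes $v_t=\xi_t$ if $\langle\xi_t,h_t\rangle>0$, and $v_t=0$ otherwise. No hypothesis beyond Assumption 3.1 is needed.

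**Corollary 5.1.** *With $\alpha=\sqrt{2\Delta/(L\sigma^2(1+4/d)T)}$, this method satisfies*

$$\min_tG_t\le\frac{\sqrt{1+4/d}}{1+1/d}\sqrt{\frac{2\Delta L\sigma^2}{T}}.$$

The proof is in Appendix D. This is $(\star)$ with $k=T/2$, $l=0$ and $u_a=B=1/d$. The leading factor exceeds $1$, so this analysis shows no gain over SGD. The smaller constant in [DSY24, Theorem 5.3] relies on Part 6 of Lemma D.1 there, in which the factor $1/(2d)$ should be $1/d$.

## 6 Discussion

**Limitations.** We prove a corrected theorem, since the original is false. The hypothesis $\beta\le0$ has to be checked for each algorithm, and we have not checked it for momentum or Adam. Moreover, identity (3) below shows that (1) forces $\|h_t\|\le\|g_t\|\le3\|h_t\|$. The framework therefore does not contain every first-order method.

**Future work.** A negative $\beta$ improves the bound. It would be useful to find a practical rule for $v_t$ that makes $\beta$ negative enough to outweigh the larger second moment.

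## 7 Conclusion

The unified bound is the classical SGD estimate applied to the matrix $I+2s_tP_t$. This view shortens the proof to five steps and exposes two missing hypotheses, neither of which can be removed.

# Appendix

**Roadmap.** Appendix A records the smoothness inequality and discusses the two misprints. Appendix B proves the main theorem. Appendix C gives the counterexamples, and Appendix D treats Gaussian directions.

## A Preliminary

### A.1 Facts

**Fact A.1.** *Under Assumption 3.1, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.*

*Proof.* Integrate $\langle\nabla f(x+\tau(y-x))-\nabla f(x),y-x\rangle\le L\tau\|y-x\|^2$ over $\tau\in[0,1]$. ∎

Since $\|g_t\|\le3\sigma$, the iterates $x_0,\dots,x_T$ are bounded and all expectations below are finite.

### A.2 The Printed Conventions

**Smoothness.** Definition 3.1 of [DSY24] prints $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^2$. Cutting the segment from $x$ to $y$ into $N$ equal parts improves the right side to $L\|x-y\|^2/N$. Hence $\nabla f$ is constant, and it is zero because $f$ has a minimizer. On that reading $(\star)$ says only $0\le0$, which is evidently not what was meant.

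**Indices.** The minimum in [DSY24] is printed over $1,\dots,T$, while the counts and the telescoping sum there run over $0,\dots,T-1$. Our counterexamples apply to both ranges. Remark B.3 extends the positive result to the printed range once $T$ exceeds an explicit constant.

## B Proof of the Unified Bound

### B.1 Main Result

Define the weights $w(1)=1+2u_a$, $w(0)=1$ and $w(-1)=1-2u_b$.

**Theorem B.1 (Formal version of Theorem 4.6).** *Run (1) with non-random signs under Assumptions 3.1 and 4.2. Let $S$, $D>0$ and $\alpha$ be as in (2). Then*

$$\sum_tw(s_t)G_t\le\sqrt{2\Delta L\sigma^2S}+\beta.$$

*If $u_b\le1/2$ or $l=0$, then $\min_tG_t\le(\sqrt{2\Delta L\sigma^2S}+\beta)/D$.*

*Proof.* The matrix $M_t$ is symmetric. By (1) and $P_t^2=P_t$,

$$g_t=M_th_t,\qquad M_t^2=I+4s_t(1+s_t)P_t=I+8\cdot\mathbf 1[s_t=1]\,P_t. \tag{3}$$

Therefore

$$\begin{aligned}
\sum_tw(s_t)G_t
&\le\sum_t\mathbb E\langle a_t,M_ta_t\rangle\\
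&=\beta+\sum_t\mathbb E\langle a_t,g_t\rangle\\
&\le\beta+\frac\Delta\alpha+\frac{L\alpha}2\sum_t\mathbb E\|g_t\|^2\\
&\le\beta+\frac\Delta\alpha+\frac{L\alpha}2S\sigma^2\\
&=\beta+\sqrt{2\Delta L\sigma^2S}.
\end{aligned}$$

The five steps are justified as follows.

1. Apply Assumption 4.2 to $\langle a_t,M_ta_t\rangle=\|a_t\|^2+2s_t\|P_ta_t\|^2$.
2. This is the definition of $\beta$.
3. Fact A.1 gives $\alpha\langle a_t,g_t\rangle\le f(x_t)-f(x_{t+1})+\frac{L\alpha^2}2\|g_t\|^2$. Sum over $t$ and use $f(x_T)\ge f(x^*)$.
4. By (3), $\|g_t\|^2=\|h_t\|^2+8\cdot\mathbf 1[s_t=1]\|P_th_t\|^2$. Its mean is at most $(1+8B\cdot\mathbf 1[s_t=1])\sigma^2$.
5. Substitute $\alpha$ from (2).

If $u_b\le1/2$ or $l=0$, the weights $w(s_t)$ are nonnegative. They sum to $D$, so the left side is at least $D\min_tG_t$. ∎

### B.2 Variants

**Corollary B.2 (Formal version of Corollary 4.7).** *Allow random signs, and use $k=\sum_t\Pr[s_t=1]$ and $l=\sum_t\Pr[s_t=-1]$ in (2). Let Assumption 3.1 hold, and let Assumption 4.2 hold conditionally on each of the events $\{s_t=1\}$ and $\{s_t=-1\}$ that has positive probability. If $u_b\le1/2$ or $l=0$, then*

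$$m:=\min_{t,s:\ \Pr[s_t=s]>0}\mathbb E\big[\|a_t\|^2\mid s_t=s\big]\le\frac{\sqrt{2\Delta L\sigma^2S}+\beta}{D}.$$

*If each $s_t$ is independent of $x_t$, then $m=\min_tG_t$.*

*Proof.* Carry out steps 1 and 4 conditionally on $s_t$, and average. This gives

$$\mathbb E\langle a_t,M_ta_t\rangle\ge m\,\mathbb E\,w(s_t),\qquad \mathbb E\|g_t\|^2\le(1+8B\Pr[s_t=1])\sigma^2.$$

The right sides sum to $mD$ and $S\sigma^2$. The other three steps are unchanged. ∎

**Remark B.3.** The bound on the minimum in Theorem B.1 also holds over $1\le t\le T$, provided $T\ge8w(s_0)^2L\Delta/\sigma^2$. Indeed, Fact A.1 with $y=x_T-a_T/L$ gives $f(x_T)\ge f(x^*)+\|a_T\|^2/(2L)$. Using this in step 3 adds $G_T/(2\alpha L)$ to the left side. The condition on $T$ gives $1/(2\alpha L)\ge w(s_0)$, so $G_T$ can take the place of $G_0$.

## C Counterexamples

Both examples use the Huber function, defined by $H(z)=z^2/2$ for $|z|\le1$ and $H(z)=|z|-1/2$ otherwise. It is convex with minimum $0$. Its derivative is $1$-Lipschitz, is bounded by $1$ in absolute value, and equals $1$ on $[1,\infty)$.

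### C.1 Proof of Proposition 4.4

On $\mathbb R^2$, take the two components $f_\pm(z)=H(z_1)\pm2z_2$ and start at $x_0=(1,0)$. Then $f(z)=H(z_1)$, $L=1$, $\sigma^2=5$ and $\Delta=1/2$.

Let $\varepsilon_t\in\{\pm1\}$ be the uniformly sampled component, and choose $v_t=(-1,\varepsilon_t)$. If the first coordinate of $x_t$ is $1$, then

$$a_t=(1,0),\qquad h_t=(1,2\varepsilon_t),\qquad\langle h_t,v_t\rangle=1,\qquad\|v_t\|^2=2.$$

Thus $g_t=h_t+v_t=(0,3\varepsilon_t)$. By induction the first coordinate stays at $1$, whatever the step size. Hence $G_t=1$ throughout, and every run has $k=T$ and $l=0$.

We also have $\|P_ta_t\|^2=\|P_th_t\|^2=1/2$, so Assumption 4.2 holds with $u_a=u_b=1/2$ and $B=1/10$. Then $S=9T/5$ and $D=2T$, and the right side of $(\star)$ is

$$\frac{\sqrt{9T}}{2T}=\frac3{2\sqrt T}.$$

Finally, $\langle a_t,M_ta_t\rangle=2$ and $\langle a_t,g_t\rangle=0$, so $\beta=2T=D$. ∎

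**Remark C.1.** Choosing $v_t$ before the sample is drawn does not restore convergence. In the same problem, fix $v_t=(-1,1)$. The first coordinate of $g_t$ is then $0$ or $-2$, so again $G_t=1$ throughout. The signs are now fair coins. With expected counts and $B=1$ we get $D=T$ and $S=5T$, so the right side of $(\star)$ is $5/\sqrt T$.

### C.2 Proof of Proposition 4.5

Put $R=1/(2u_b-1)\ge2$ and $K=\sqrt{R^2-1}$. On $\mathbb R^3$, with standard basis $e_1,e_2,e_3$, take

$$n=1,\qquad f(z)=H(z_1)+KH(z_2),\qquad x_0=(1,1,0).$$

Then $h_t=a_t$ and $\beta=0$. The constants $L=K$, $\sigma=R$ and $\Delta=(1+K)/2$ do not depend on $T$.

**First $T/2$ steps.** Choose $v_t=-(a_t+Re_1)$. When $a_t=(1,K,0)$, we have

$$\langle a_t,v_t\rangle=-(R^2+R)=-\tfrac12\|v_t\|^2,\qquad g_t=a_t+v_t=-Re_1.$$

Each step raises the first coordinate by $R\alpha$ and leaves the gradient equal to $(1,K,0)$. Here $s_t=-1$ and $\|P_ta_t\|^2=(R^2+R)/2=u_b\|a_t\|^2$.

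**Last $T/2$ steps.** Choose $v_t=a_t+\|a_t\|e_3$. As long as the first coordinate is at least $1$, we have $a_t\ne0$. Since $a_t\perp e_3$,

$$\langle a_t,v_t\rangle=\|a_t\|^2=\tfrac12\|v_t\|^2,\qquad g_t=2a_t+\|a_t\|e_3.$$

Each step lowers the first coordinate by $2\alpha$. Here $s_t=1$ and $\|P_ta_t\|^2=\frac12\|a_t\|^2$.

Because $R\ge2$, the first coordinate never falls below $1$. Hence $G_t\ge1$ for $0\le t\le T$. Assumption 4.2 holds with $u_a=1/2$, the given $u_b$, and $B=1$. As $k=l=T/2$, we get

$$S=5T,\qquad D=\big(\tfrac32-u_b\big)T\ge\tfrac34T.$$

The right side of $(\star)$ is therefore $O(T^{-1/2})$, which is below $1$ for large $T$. ∎

## D Random Vector Accelerating

*Proof of Corollary 5.1.* Let $Q_t$ project onto the span of $\xi_t$. Rotation invariance and $\operatorname{tr}Q_t=1$ give $\mathbb EQ_t=I/d$.

Condition on $x_t$ and on $h_t\neq0$. Replacing $\xi_t$ by $-\xi_t$ preserves $Q_t$ and almost surely exchanges acceptance with rejection. Hence the conditional mean of $\mathbf 1[s_t=1]Q_t$ is $I/(2d)$. By (3),

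$$\mathbb E[g_t\mid x_t,h_t]=(1+1/d)h_t,\qquad\mathbb E[\|g_t\|^2\mid x_t,h_t]=(1+4/d)\|h_t\|^2.$$

Both identities also hold when $h_t=0$. Since $\mathbb E[h_t\mid x_t]=a_t$, step 3 in the proof of Theorem B.1 gives

$$(1+1/d)\sum_tG_t\le\frac\Delta\alpha+\frac{L\alpha}2(1+4/d)T\sigma^2=\sqrt{2\Delta L\sigma^2(1+4/d)T}.$$

Divide by $(1+1/d)T$. ∎
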